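# The Query Complexity of Exploitability Minimization in Monotone Games and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to search for a generalized Nash equilibrium (GNE) is to compute the players' best responses to a strategy profile and use them to reduce its exploitability. Stationary points of exploitability can be found in polynomial time, and one might hope that in well-behaved pseudo-games the same information leads all the way to an equilibrium. We show that it does not, even under strong monotonicity, where gradient methods converge linearly. In two-player games whose condition number and dimension are at most $\kappa$, every randomized algorithm needs $2^{\kappa^{\Omega(1)}}$ best responses to reach inverse-polynomial accuracy. In pseudo-games with one jointly convex constraint, this bound persists when the algorithm also sees the exploitability and its gradient. The bound is tight up to the polynomial in the exponent. We then determine, up to logarithmic factors, how much regularization removes the obstruction. For $\ell$-smooth utilities, the number of queries is superpolynomial when the regularization parameter is below $\ell/\mathrm{polylog}\,\kappa$. At a parameter of order $\ell\log\kappa$, a new algorithm halves the distance to equilibrium every $\kappa^{1+o(1)}$ queries.

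## 1 Introduction

In a **game**, each player chooses an action from a fixed set, and a **Nash equilibrium (NE)** is a profile of mutual best responses. In a **pseudo-game**, the players also face constraints that couple their choices, and the corresponding solution concept is the **generalized Nash equilibrium (GNE)**. Equilibria are hard to compute in general. The best-understood exception is the class of **strongly monotone** pseudo-games with jointly convex constraints [1]. There the extragradient method halves the distance to equilibrium every $O(\kappa)$ iterations, where $\kappa$ is the condition number [2].

A second family of methods relies on best responses instead of gradients. The **exploitability** of a profile is the total gain available to the players from best responding to it. Relaxation methods [3] move toward the best response, and descent methods [4, 5, 6] follow the gradient of a regularized exploitability. Goktas and Greenwald [6] proved that one such method, ADA, finds approximate stationary points in polynomial time. In their experiments on monotone pseudo-games it reached an equilibrium, although their theory does not guarantee this. *Do best responses and exploitability carry enough information to solve monotone pseudo-games efficiently, by any algorithm at all?*

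In this paper, we answer this question in the negative. In two-player strongly monotone games, every algorithm needs $2^{\kappa^{\Omega(1)}}$ best responses. With a single shared constraint, the same is true of algorithms that also observe the exploitability and its gradient (Theorem 1). The bound allows randomization, restarts, and unlimited computation. It covers relaxation methods, and it covers ADA with an exact inner loop and a small regularization parameter. *To our knowledge, this is the first exponential separation between best responses and gradients in smooth, strongly monotone games.*

We complement the lower bound with two algorithms. The first shows that the exponential is of the right kind: in any dimension, $2^{\mathrm{poly}(1/\varepsilon)}$ best responses suffice in monotone pseudo-games (Theorem 2). The second (NBR; Algorithm 1) nearly matches the rate of the extragradient method, provided that the regularization parameter exceeds the smoothness constant by a logarithmic factor (Theorem 3). Regularization is usually introduced to make exploitability differentiable, a purpose for which any positive amount will do. Our results show that its size also decides whether an equilibrium can be found efficiently.

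**Related Work.** Known guarantees for relaxation and descent methods rest on convexity-type conditions on the cumulative regret [3, 4, 5, 6]. Best-response dynamics also converge in concave-convex zero-sum games [7]. Proximal best-response schemes solve monotone games [8], but they choose the proximal center separately from the profile to which the players respond. Regularized exploitability does not offer this freedom.

Earlier lower bounds for best-response oracles [9] and for the double oracle algorithm [10] concern zero-sum games with very many pure strategies. Exponential query lower bounds for fixed points [11] and min-max optimization [12] concern non-monotone problems, which remain hard given gradients. Our instances have polynomial dimension and are easy given gradients.

Our proofs draw on several existing ideas. The lower bound uses imitation games [13], the correspondence between monotone and nonexpansive maps [14], and randomly hidden directions [15]. Both exponential bounds reflect the logarithmic norm of triangular truncation [16], which plays a related role in the analysis of Galerkin methods [17]. Theorem 2 passes from a Bayesian algorithm to a worst-case one, as in [18]. NBR is an inexact proximal point method [19] whose nesting resembles recursive regularization [20].

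## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B$ for the closed unit ball of $\mathbb R^m$, and $DF$, $D^2F$ for the derivatives of a map $F$. The constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A **pseudo-game with jointly convex constraints** has $n$ players, a product $\mathcal A=\prod_i\mathcal A_i$ of compact convex action spaces, and a nonempty compact convex feasible set $\mathcal X\subseteq\mathcal A$. Each utility $u_i:\mathcal A\to\mathbb R$ is concave in $a_i$. It is a **game** if $\mathcal X=\mathcal A$. A profile $a\in\mathcal X$ is an **$\varepsilon$-GNE** (in a game, an $\varepsilon$-NE) if no player gains more than $\varepsilon$ from a unilateral deviation that stays in $\mathcal X$.

Let $G(a)=(-\nabla_{a_i}u_i(a))_i$. The pseudo-game is **$\ell$-smooth** if $G$ and every $\nabla u_i$ are $\ell$-Lipschitz. It is **$\mu$-strongly monotone** if
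$$\langle G(a)-G(b),a-b\rangle\ge\mu\|a-b\|^2\quad\text{for all }a,b\in\mathcal A,$$
and **monotone** if this holds with $\mu=0$. Its **condition number** is $\kappa=\ell/\mu$.

Following [6], the **cumulative regret** and the **$\alpha$-regularized exploitability**, for $\alpha\ge0$, are
$$\psi(a,b)=\sum_i\big[u_i(b_i,a_{-i})-u_i(a)\big],\qquad \varphi_\alpha(a)=\max_{b\in\mathcal X}\Big\{\psi(a,b)-\frac\alpha2\|a-b\|^2\Big\}.$$
We call the maximizer $b_\alpha(a)$ the **best response**. It is unique if $\mu>0$; otherwise, a tie-breaking rule is part of the instance. In a game, $b_0(a)$ lists the players' usual best responses.

Every $a\in\mathcal X$ with $\varphi_0(a)\le\varepsilon$ is an $\varepsilon$-GNE. The feasible zeros of $\varphi_0$ are the **variational equilibria (VE)**. Equivalently, they are the points $a^*\in\mathcal X$ with $\langle G(a^*),a^*-b\rangle\le0$ for all $b\in\mathcal X$. If $\mu>0$, there is exactly one.

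A query consists of a profile $a\in\mathcal X$ and a parameter $\alpha$. A **best-response query** returns $b_\alpha(a)$. An **exploitability query** returns $b_\alpha(a)$, $\varphi_\alpha(a)$, and $\nabla\varphi_\alpha(a)$. An algorithm knows $\mathcal A$, $\mathcal X$, $\ell$, and $\mu$, and learns about the utilities only through its queries.

**Mathematical Preliminaries.** We use four standard facts.

1. *Kirszbraun's theorem.* An $L$-Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ has an $L$-Lipschitz extension to $\mathbb R^m$.
2. *Concentration on the sphere.* If $e$ is a uniformly random unit vector and $x\in\mathcal B$, then $\Pr[|\langle e,x\rangle|\ge\tau]\le2\exp(-m\tau^2/2)$.
3. *Hilbert's inequality.* For vectors $p_s,q_t$ in a real Hilbert space,
$$\Big|\sum_{s\ne t}\frac{\langle p_s,q_t\rangle}{t-s}\Big|\le\pi\Big(\sum_s\|p_s\|^2\Big)^{1/2}\Big(\sum_t\|q_t\|^2\Big)^{1/2}.$$
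4. *Resolvents* [14, 19]. Let $G$ be continuous and $\mu$-strongly monotone, and let $N_{\mathcal X}$ be the normal cone of $\mathcal X$. For $\lambda>0$, the map $R_\lambda=(I+\lambda(G+N_{\mathcal X}))^{-1}$ is defined everywhere, fixes $a^*$, and is $(1+\lambda\mu)^{-1}$-Lipschitz. Moreover,
$$\|R_\lambda z-R_\lambda z'\|^2+\|(I-R_\lambda)z-(I-R_\lambda)z'\|^2\le\|z-z'\|^2.\tag{1}$$

## 3 From Best Responses To Acute Vector Fields

In this section, we ask what a best response reveals about the operator $G$. Away from equilibrium, it supplies a direction that makes an acute angle with $G$.

**Observation 1.** *For all $a\in\mathcal X$ and $\alpha\ge0$, we have $\langle G(a),a-b_\alpha(a)\rangle\ge\varphi_\alpha(a)$.*

*Proof.* By concavity, $u_i(b_i,a_{-i})-u_i(a)\le\langle\nabla_{a_i}u_i(a),b_i-a_i\rangle$. Sum over the players with $b=b_\alpha(a)$. ∎

The key to our lower bound is a converse: *any smooth vector field that makes an acute angle with a strongly monotone operator describes the best responses of a strongly monotone game, and those best responses need not depend on the operator at all.* (Proofs not given in the main text appear in Appendix A.)

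Given a large number $M$, set
$$K=M^5,\qquad r=M^{-3},\qquad \eta=M^{-8},\qquad\theta=M^{-10},\qquad\omega=M^{-12},$$
and let $\mathcal X_\omega=\{(x,y)\in\mathcal B^2:\|x-y\|\le\omega\}$. Given a vector field $v$, write $f(x)=x-\eta v(x)$. For $a=(x,y)$, define
$$Q_a(b)=\frac K2\|b_1-f(y)\|^2+\frac K2\|b_2-f(x)\|^2+\frac\alpha2\|b-a\|^2 .$$

**Lemma 1 (Embedding).** *Let $M$ exceed a sufficiently large absolute constant, and let $F,v:\mathbb R^m\to\mathbb R^m$ be twice continuously differentiable. Suppose that $F$ is $(1/M)$-strongly monotone, that $F,DF,D^2F,Dv,D^2v$ have norm at most $M$ on $\mathcal B$, and that $x-v(x)\in\mathcal B$ for all $x\in\mathcal B$. Let*
$$\mathcal U=\{x\in\mathcal B:\langle F(x),v(x)\rangle\ge1/M\}.$$
*Then there are symmetric two-player utilities on $\mathcal B^2$ that are $M^{13}$-smooth and $\frac1{2M}$-strongly monotone, and for which the following hold whenever $\mathcal X\in\{\mathcal B^2,\mathcal X_\omega\}$, $a\in\mathcal X\cap\mathcal U^2$, and $0\le\alpha\le M^{-7}$:*

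1. *$b_\alpha(a)$ is the minimizer of $Q_a$ over $\mathcal X$.*
2. *If $\mathcal X=\mathcal X_\omega$, then $\varphi_\alpha(a')=Q_{a'}(a')-\min_{\mathcal X}Q_{a'}+2g_0$ for all $a'\in\mathcal B^2$ near $a$, where $g_0$ depends only on $M$.*
3. *$a$ is not an $M^{-22}$-GNE.*

In the game that we construct, each player tries to match $f$ applied to the other's action. The operator $F$ enters through a smoothed hinge, roughly $2\max\{0,\langle F,x-y\rangle\}$ for one player and $2\max\{0,\langle F,y-x\rangle\}$ for the other. The slopes of the two hinges always sum to $2$, so together the players feel all of $F$, which makes the game monotone. At a player's own best response, however, acuteness switches that player's hinge off.

## 4 Monotone Pseudo-Games with Jointly Convex Constraints

By Lemma 1, it remains to find a field $v$ that is acute to a strongly monotone operator and gives almost no guidance toward that operator's zero. We build one from a binary search tree.

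Take the complete binary tree of depth $k$, and let $N=2^k-1$. Number its leaves $0,\dots,N$ from left to right. For $1\le j\le N$, call the lowest common ancestor of leaves $j-1$ and $j$ *node $j$*. Let $\mathcal R(t)$ and $\mathcal L(t)$ be the sets of nodes at which the path to leaf $t$ turns right and left, respectively. Then $\mathcal R(t)\subseteq\{1,\dots,t\}$, $\mathcal L(t)\subseteq\{t+1,\dots,N\}$, and $t\in\mathcal R(t)$ for $t\ge1$.

Set $\nu=1/(16k^2)$, $\tau=\nu^5$, and $m=\lceil10k/\tau^2\rceil$. Given unit vectors $e_1,\dots,e_N\in\mathbb R^m$, define
$$z_t=\frac1k\sum_{j\in\mathcal R(t)}e_j,\qquad w_t=-\frac1k\sum_{j\in\mathcal L(t)}e_j,\qquad z_{N+1}=z_N .$$
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Given $x$, walk down from the root, turning right at node $j$ with probability $\chi(\langle e_j,x\rangle/\tau)$. Let $\pi_t(x)$ be the probability of reaching leaf $t$, and define
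$$v(x)=x-\sum_{t=0}^N\pi_t(x)\big[(1-\nu^4)z_t+\nu^4z_{t+1}\big].\tag{2}$$

**Lemma 2 (Hidden Operator).** *There is a number $M=M(k)=O(k^{25})$, with $M\ge m$, for which the following holds. If $|\langle e_i,e_j\rangle|<\tau$ for all $i\ne j$, then there is an operator $F$ such that $F$, $v$, and $M$ satisfy the hypotheses of Lemma 1, and $\mathcal U$ contains every $x\in\mathcal B$ with $\langle e_N,x\rangle\le\tau$.*

The operator satisfies $F(z_t)\approx w_t$. Its values involve nodes far ahead of leaf $t$, which is why gradients are informative. The field $v$ discloses only one new vector per query, so an algorithm must pass through the nodes one at a time.

**Theorem 1 (Exponential Lower Bound).** *There are absolute constants $c,\rho_0>0$ such that the following holds for all $\ell>0$ and $\rho\ge\rho_0$. Consider symmetric two-player instances that are $\ell$-smooth and $(\ell/\rho)$-strongly monotone, and whose action spaces are unit balls of dimension at most $\rho$. Suppose that a randomized algorithm makes at most $2^{\rho^c}$ queries, each with a parameter $\alpha\in[0,\ell/\rho]$ of its choice.*

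1. *If these are best-response queries, there is such a game on which the algorithm outputs an $(\ell/\rho^2)$-NE with probability at most $2^{-\rho^c}$.*
2. *If these are exploitability queries, there is such a pseudo-game, with the single shared constraint $\|a_1-a_2\|\le\omega$ for some $\omega\ge1/\rho$, on which the algorithm outputs an $(\ell/\rho^2)$-GNE with probability at most $2^{-\rho^c}$.*

The second part rules out finding any approximate GNE, variational or not. The proof gives $c=1/501$, which we have not tried to optimize. The theorem does not apply to methods that read the gradients of the utilities directly, such as the extragradient method EDA of [6].

Next, we show that the lower bound is qualitatively tight. The algorithm keeps a posterior over instances and queries the solution for the posterior mean operator. As long as it fails, its queries generate a triangular pattern of inner products. Hilbert's inequality limits the size of such a pattern.

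**Theorem 2 (Dimension-Free Upper Bound).** *Let $\mathcal X$ have diameter $\Delta$, and let $0<\varepsilon\le\ell\Delta^2$. There is a randomized algorithm that makes $\exp\big(O((\ell\Delta^2/\varepsilon)^3)\big)$ best-response queries with $\alpha=0$ and outputs $a\in\mathcal X$ with $\mathbb E\,\varphi_0(a)\le\varepsilon$, on every $\ell$-smooth monotone pseudo-game with $\|G\|\le\ell\Delta$ on $\mathcal X$.*

This theorem bounds the number of queries, not the running time. The instances constructed for Theorem 1 satisfy its hypotheses, so their query complexity is $2^{\rho^{\Theta(1)}}$.

Finally, we turn to heavier regularization. When $\alpha$ exceeds $\ell$, the best response approximates the resolvent $R_{1/\alpha}$ with relative error $O(\ell/\alpha)$. This error dwarfs the contraction $\mu/\alpha$ gained in one step. NBR (Algorithm 1) therefore builds resolvents with longer and longer steps, each from the previous one, in such a way that the relative error barely grows.

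---

**Algorithm 1** Nested Best Response (NBR)

**Inputs:** $\alpha,W,H,S,T$, and $a^{(0)}\in\mathcal X$

**Outputs:** $(a^{(t)})_{t=0}^T$

1. Define $P_0(z)=b_\alpha(z)$.
2. For $j=0,\dots,H-1$, define $P_{j+1}(z)$ as the result of starting from $x=z$ and applying the following update $S$ times:
$$x\leftarrow P_j\big(\tfrac1Wz+(1-\tfrac1W)x\big).$$
3. For $t=0,\dots,T-1$, set $a^{(t+1)}=P_H(a^{(t)})$.
4. Return $(a^{(t)})_{t=0}^T$.

---

Every query is a convex combination of feasible profiles, and so is feasible.

**Theorem 3 (Convergence Rate of NBR).** *Consider an $\ell$-smooth, $\mu$-strongly monotone pseudo-game with jointly convex constraints and any number of players. Let $\alpha\ge\ell$, and set*
$$W=\lceil\log_2(4\alpha/\mu)\rceil,\qquad H=\lceil\log_W(4\alpha/\mu)\rceil,\qquad S=\lceil2W\ln(8W^2)\rceil.$$
*If $\alpha\ge16\ell W$, then $\|a^{(t)}-a^*\|\le2^{-t}\|a^{(0)}-a^*\|$, and each iteration makes $S^H=(\alpha/\mu)^{1+o(1)}$ best-response queries.*

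Exploitability decreases at the same rate, since Observation 1 gives $\varphi_0(a)\le(\|G(a^*)\|+\ell\Delta)\|a-a^*\|$. Combining Theorem 3 with Theorem 1 at $\rho=(\log_2\kappa)^{2/c}$ locates the transition between the two regimes.

**Corollary 1 (Regularization Threshold).** *Consider $\ell$-smooth pseudo-games with condition number at most $\kappa$, for large $\kappa$. With $\alpha\le\ell/(\log_2\kappa)^{2/c}$, finding an $(\ell/\kappa)$-GNE with constant probability requires at least $\kappa^{\log_2\kappa}$ exploitability queries. With $\alpha=C\ell\log\kappa$, for an absolute constant $C$, NBR halves the distance to the VE every $\kappa^{1+o(1)}$ best-response queries.*

## 5 Examples

In this section, we apply our constructions to two classical families of algorithms.

**Relaxation and Fictitious Play.** The relaxation method updates $a\leftarrow(1-\gamma_t)a+\gamma_tb_0(a)$ with $\gamma_t\in[0,1]$. The choice $\gamma_t=1/(t+1)$ is fictitious play on average actions. These methods can fail to converge in a strongly monotone game, whatever the step sizes.

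Let $m=2$, and let $x^\perp$ denote $x$ rotated by a right angle. Choose a smooth $\zeta(x)\in[0,1]$ that equals $1$ for $\|x\|\le0.6$ and $0$ for $\|x\|\ge0.7$. Put
$$F(x)=x+x^\perp,\qquad v(x)=(1-\zeta(x))x+\zeta(x)x^\perp.$$
Then $\langle F(x),v(x)\rangle=\|x\|^2$ and $\|x-v(x)\|\le0.7\sqrt2<1$. So Lemma 1 applies for large $M$, with $\mathcal U\supseteq\{1/2\le\|x\|\le1\}$. Since $F(0)=v(0)=0$, the origin is the unique NE of the game defined in (3) below.

From a profile $(x,x)$ with $\|x\|\ge1/2$, both players move to $x-\gamma_t\eta v(x)$. If $\|x\|\le0.6$, this step is orthogonal to $x$. Otherwise, it is shorter than $0.1$. Hence $\|x\|\ge1/2$ forever.

**Double Oracle.** The double oracle algorithm also reads the utilities, in order to solve the game restricted to the convex hull of the best responses found so far. In the game of Theorem 1, this does not help.

Let $\mathcal H_t=\mathrm{conv}\{z_0,\dots,z_t\}$, with $t<N$. Every $x\in\mathcal H_t$ satisfies $\langle e_j,x\rangle<\tau$ for all $j>t$, so $x\in\mathcal U$ and $f(x)\in\mathcal H_{t+1}$. By Lemma 1, the algorithm needs at least $2^k-1$ iterations when started at $z_0=0$.

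## 6 Conclusion

Exploitability assigns to every pseudo-game with jointly convex constraints a function whose minimizers are equilibria. We have shown that passing to this function can discard the structure that made the pseudo-game tractable. With little or no regularization, strongly monotone pseudo-games require exponentially many queries. Regularization slightly above the smoothness constant recovers nearly the rate of gradient methods.

Three questions remain open. The first is the exact exponent in the bound $2^{\kappa^{\Theta(1)}}$. The second is what happens in the polylogarithmic window around $\alpha=\ell$. The third is whether the lower bound for exploitability queries holds in multiplayer games without a shared constraint.

## A Omitted Proofs

### Proof of Lemma 1

Note first that $\|v\|\le2$ on $\mathcal B$, and that $x-\gamma v(x)\in\mathcal B$ for all $x\in\mathcal B$ and $\gamma\in[0,1]$.

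**The utilities.** Define
$$h(t)=\int_0^{|t|}\chi(s/\theta)\,ds,\qquad g_0=2\theta-h(2\theta),\qquad g(t)=g_0+t+h(t).$$
The function $h$ is smooth, even, and convex, with $|h'|\le1$ and $h''=O(1/\theta)$. The hinge $g$ vanishes on $(-\infty,-2\theta]$ and equals $g_0+t$ on $[-\theta,\theta]$.

Let $\sigma(d)=(1-\chi(\|d\|/r))\,d$. This map is odd, equals $d$ for $\|d\|\le r$, and vanishes for $\|d\|\ge2r$. It satisfies $\|\sigma\|\le2r$, $\|D\sigma\|=O(1)$, and $\|D^2\sigma\|=O(1/r)$.

Write $d=x-y$ and $\bar x=(x+y)/2$, and let $Z(x,y)=\langle F(\bar x),\sigma(d)\rangle$, so that $Z(y,x)=-Z(x,y)$. Define the cost
$$C(x,y)=\frac K2\|x-f(y)\|^2+\langle F(y),d-\sigma(d)\rangle+g(Z(x,y)),\tag{3}$$
and set $u_1(x,y)=-C(x,y)$ and $u_2(x,y)=-C(y,x)$.

**Smoothness.** The Hessians of the three terms in (3) have norms $O(K)$, $O(M/r)$, and $O(M^2/\theta+M/r)$. All are $O(M^{12})$, so the game is $M^{13}$-smooth for large $M$.

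**Strong monotonicity.** With $E(x,y)=\langle F(\bar x)-F(y),\sigma(d)\rangle$, we can rewrite (3) as
$$C=\frac K2\|x-f(y)\|^2+\langle F(y),d\rangle+E+h(Z)+g_0.$$
Fix a direction $(p,q)$. Let $s=(p+q)/2$ and $\delta=p-q$ be the corresponding changes in $\bar x$ and $d$, so that $\|p\|^2+\|q\|^2=2\|s\|^2+\|\delta\|^2/2$. We bound the contribution of each term, summed over both players, to the quadratic form $\langle DG\,(p,q),(p,q)\rangle$.

- The first term contributes
$$K\|\delta\|^2+K\eta\big(\langle Dv(y)q,p\rangle+\langle Dv(x)p,q\rangle\big)\ge K\|\delta\|^2-M^{-2}(\|p\|^2+\|q\|^2).$$
- The second contributes
$$\langle DF(y)q,p\rangle+\langle DF(x)p,q\rangle\ge\tfrac2M\|s\|^2-O(M)(\|s\|\|\delta\|+\|\delta\|^2).$$
- For the third, use the coordinates $(\bar x,d)$. On the support of $\sigma$, the vector $F(\bar x)-F(\bar x-d/2)$ and its derivative in $\bar x$ have norm at most $Mr$. Its other first and second derivatives are $O(M)$. Hence $\partial^2_{\bar x\bar x}E$ and $\partial^2_{\bar xd}E$ are $O(Mr)$, and $\partial^2_{dd}E$ is $O(M)$. The contribution is therefore at least
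$$-O(M)(r\|s\|+\|\delta\|)(\|s\|+\|\delta\|).$$
- The fourth term is the same for both players, because $h$ is even. It therefore contributes its second derivative in the direction $(p,q)$, which is
$$h''(Z)(\partial Z)^2+h'(Z)\,\partial^2Z\ge-|\partial^2Z|\ge-O(M)\big(r\|s\|^2+\|s\|\|\delta\|+\|\delta\|^2/r\big).$$

The total is at least
$$\big(\tfrac2M-O(M^{-2})\big)\|s\|^2-O(M)\|s\|\|\delta\|+\big(M^5-O(M^4)\big)\|\delta\|^2.$$
The cross term has size at most $\frac1{2M}\|s\|^2+O(M^3)\|\delta\|^2$. So for large $M$, the total is at least $\frac1{2M}(\|p\|^2+\|q\|^2)$, as claimed. Taking $q=0$ shows that $C(\cdot,y)$ is $\frac1{2M}$-strongly convex.

**Property 1.** The best response to $a=(x,y)$ minimizes the convex function
$$C(b_1,y)+C(b_2,x)+\frac\alpha2\|b-a\|^2\tag{4}$$
over $\mathcal X$. The minimizer $b^\circ$ of $Q_a$ over $\mathcal X$ is the projection onto $\mathcal X$ of
$$\hat b=\frac{K\,(f(y),f(x))+\alpha a}{K+\alpha}\in\mathcal B^2.$$
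Since $\alpha/K\le\omega$, the two components of $\hat b$ are within $2\omega$ of $f(y)$ and $f(x)$, respectively.

If $\mathcal X=\mathcal B^2$, then $b^\circ=\hat b$. If $\mathcal X=\mathcal X_\omega$, then $\|f(x)-f(y)\|\le2\omega$. In that case the feasible point $(f(y),f(y))$ is within $6\omega$ of $\hat b$, and hence of its projection $b^\circ$. In both cases $\|b_1^\circ-f(y)\|\le6\omega$.

Thus $d^\circ=b_1^\circ-y$ has norm at most $3\eta<r$. Since $y\in\mathcal U$,
$$Z(b_1^\circ,y)\le\langle F(y),d^\circ\rangle+\frac M2\|d^\circ\|^2\le-\frac\eta M+6M\omega+5M\eta^2=-M^{-9}+O(M^{-11})<-2\theta.$$
So the last two terms of (3) vanish near $(b_1^\circ,y)$. By symmetry, they also vanish near $(b_2^\circ,x)$. The function (4) therefore agrees with $Q_a$ near $b^\circ$. Hence $b^\circ$ is a local minimizer of (4) over $\mathcal X$, and by convexity a global one.

**Property 2.** On $\mathcal X_\omega$ we have $\|d\|<r$ and $|Z|\le M\omega<\theta$. Therefore
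$$C(x,y)+C(y,x)=Q_a(a)+g(Z)+g(-Z)=Q_a(a)+2g_0.$$
Subtracting the minimum of (4) gives the formula at $a$. The inequalities on $\|d\|$, $\|d^\circ\|$, and $Z$ that we used are strict, and $b^\circ$ is continuous in $a$. So the formula also holds near $a$.

**Property 3.** Suppose first that $\mathcal X=\mathcal B^2$. By Property 1, the players' best responses are $f(y)$ and $f(x)$. Assume that both players are within $M^{-10}/2$ of their best responses. Then $\|x-y\|\le3\eta$, and
$$\eta\|v(x)+v(y)\|=\|(x-f(y))+(y-f(x))\|\le M^{-10},$$
so $\|v(x)+v(y)\|\le M^{-2}$. But $y\in\mathcal U$ gives $\|v(y)\|\ge M^{-2}$, and so
$$\|v(x)+v(y)\|\ge2M^{-2}-3M\eta>M^{-2}.$$
This is a contradiction. Some player is therefore more than $M^{-10}/2$ from their best response. By strong convexity, that player can gain at least $M^{-21}/16>M^{-22}$.

Suppose now that $\mathcal X=\mathcal X_\omega$. On this set,
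$$C(x,y)=\frac K2\|\eta v(y)\|^2+g_0+\langle F(y),x-y\rangle+O(M^{-15}).$$
Player 1 can feasibly deviate to $y-\frac\omega2v(y)$, and player 2 to $x-\frac\omega2v(x)$. Their gains sum to at least
$$\langle F(y)-F(x),x-y\rangle+\frac\omega M-O(M^{-15})\ge M^{-13}-O(M^{-15}).$$
Hence one of them gains more than $M^{-22}$. ∎

### Proof of Lemma 2

**The operator.** For $s<t$, the set $\mathcal L(s)\cap\mathcal R(t)$ consists of the lowest common ancestor of the two leaves. For $s\ge t$, it is empty. Near-orthogonality then gives, for all $0\le s,t\le N$,
$$\big|\langle w_s,z_t\rangle+16\nu\,\mathbf 1[s<t]\big|\le\tau.\tag{5}$$
All the $z_t$ and $w_t$ lie in $\mathcal B$. So for $s\ne t$,
$$\langle w_t-w_s,z_t-z_s\rangle\ge16\nu-4\tau\ge8\nu\ge\nu\big(\|z_t-z_s\|^2+\|w_t-w_s\|^2\big).\tag{6}$$

The inequality between the outer terms of (6) says exactly that the map $z_t+w_t\mapsto z_t-w_t$ is Lipschitz with constant $\sqrt{(1-2\nu)/(1+2\nu)}<1$. By Kirszbraun's theorem, extend it to a map $\Gamma$ on $\mathbb R^m$ with the same constant.

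Since $\Gamma$ is a contraction, $\xi\mapsto(\xi+\Gamma(\xi))/2$ is a bijection of $\mathbb R^m$. We may thus define $F_0$ by
$$F_0\Big(\frac{\xi+\Gamma(\xi)}2\Big)=\frac{\xi-\Gamma(\xi)}2.$$
Then $F_0(z_t)=w_t$, and every two points of the graph of $F_0$ satisfy the same outer inequality. In particular, $F_0$ is $\nu$-strongly monotone and $(1/\nu)$-Lipschitz.

**Acuteness.** Let $x\in\mathcal B$ satisfy $\langle e_N,x\rangle\le\tau$, so that $\pi_N(x)=0$. Fix a leaf $t<N$ with $\pi_t(x)>0$, and write $\delta=\|x-z_t\|$.

A left turn at node $j$ is possible only if $\langle e_j,x\rangle<2\tau$. Hence $\langle w_t,x\rangle\ge-2\tau$. By strong monotonicity and (5),
$$\langle F_0(x),x-z_t\rangle\ge\langle w_t,x-z_t\rangle+\nu\delta^2\ge\nu\delta^2-3\tau.$$
By the Lipschitz bound and (5),
$$\langle F_0(x),z_t-z_{t+1}\rangle\ge\langle w_t,z_t-z_{t+1}\rangle-2\delta/\nu\ge8\nu-2\delta/\nu.$$
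Adding $\nu^4$ times the second inequality to the first gives
$$\big\langle F_0(x),\,x-(1-\nu^4)z_t-\nu^4z_{t+1}\big\rangle\ge\nu(\delta-\nu^2)^2+7\nu^5-3\tau\ge4\tau.$$
Averaging over $t$ with weights $\pi_t(x)$ yields $\langle F_0(x),v(x)\rangle\ge4\tau$.

**Regularity.** Let $F$ be the convolution of $F_0$ with the Gaussian $\mathcal N(0,\beta^2I)$, where $\beta=\tau\nu/\sqrt m$. Then $F$ is smooth, $\nu$-strongly monotone, and $(1/\nu)$-Lipschitz. Also $\|F-F_0\|\le\tau$, and Gaussian integration by parts gives $\|D^2F\|\le1/(\nu\beta)=O(k^{25})$. Since $F_0(0)=w_0$, we have $\|F\|\le2+1/\nu$ on $\mathcal B$.

By (2), $x-v(x)\in\mathcal B$, so $\|v\|\le2$ on $\mathcal B$. Hence $\langle F(x),v(x)\rangle\ge2\tau$ at the points considered above.

It remains to bound the derivatives of $v$. Each $\pi_t$ is a product of $k$ factors, one for each level of the tree. At every node, the two possible factors are nonnegative and sum to $1$. Their first derivatives are $O(1/\tau)$ and their second derivatives are $O(1/\tau^2)$. Applying the product rule and summing over the leaves from the bottom level up, we obtain
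$$\sum_t\|D\pi_t\|=O(k/\tau),\qquad\sum_t\|D^2\pi_t\|=O(k^2/\tau^2).$$
So $Dv$ and $D^2v$ are $O(k^{22})$. As $m=O(k^{21})$, a sufficiently large constant multiple of $k^{25}$ serves as $M$. ∎

### Proof of Theorem 1

**Parameters.** Let $k$ be the largest integer with $M(k)^{20}\le\rho$, so that $k=\Omega(\rho^{1/500})$. For $c=1/501$ and large $\rho$, we have $2^{\rho^c}\le N-1$.

Call $(e_1,\dots,e_N)$ *admissible* if $|\langle e_i,e_j\rangle|<\tau$ for all $i\neq j$. For each admissible tuple, fix the utilities given by Lemmas 1 and 2, and multiply them by $\ell/M^{13}$. The result is $\ell$-smooth and strongly monotone with modulus $\ell/(2M^{14})\ge\ell/\rho$. Moreover, $m\le\rho$ and $\omega\ge1/\rho$.

After this scaling, Lemma 1 covers all $\alpha\le\ell M^{-20}$, and hence all $\alpha\le\ell/\rho$. Its third property rules out accuracy $\ell M^{-35}$, and hence accuracy $\ell/\rho^2$. We take $\mathcal X=\mathcal B^2$ for the first part of the theorem and $\mathcal X=\mathcal X_\omega$ for the second. In either case, the answer to a query at $(x,y)\in\mathcal U^2$ is given by a formula that involves only the values of $v$ near $x$ and $y$.

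**A simulated run.** Draw $e_1,\dots,e_N$ independently and uniformly from the unit sphere. For $1\le i\le N$, define $v_i$ as in (2), except that the walk always turns left at nodes $j\ge i$. This walk reaches only leaves $t\le i-1$, because $t\in\mathcal R(t)$. So $v_i$ depends only on $e_1,\dots,e_i$.

Run the algorithm, answering its $i$th query by the formulas of Lemma 1 with $v_i$ in place of $v$. We may assume that it makes exactly $N-1$ queries, at $(x_i,y_i)$ for $i<N$, and then outputs $(x_N,y_N)\in\mathcal X$.

In this run, $(x_i,y_i)$ is independent of $e_i,\dots,e_N$. Let $\mathcal E$ be the event that $\langle e_j,x_i\rangle<\tau$ and $\langle e_j,y_i\rangle<\tau$ for all $1\le i\le j\le N$. By concentration on the sphere, $\mathcal E$ fails with probability at most $4N^2\exp(-5k)$. Likewise, the tuple is inadmissible with probability at most $N^2\exp(-5k)$.

Hence there is an admissible tuple for which, over the algorithm's randomness, $\mathcal E$ fails with probability at most
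$$\frac{4N^2\exp(-5k)}{1-N^2\exp(-5k)}\le2^{-k}\le2^{-\rho^c}.$$

**The true run.** Fix this tuple, and suppose that $\mathcal E$ holds. Then $v_i=v$ near $x_i$ and $y_i$. Taking $j=N$ and applying Lemma 2 shows that $x_i,y_i\in\mathcal U$ for every $i$. By Lemma 1, all the simulated answers are correct, so the simulated run is the true run. Its output lies in $\mathcal U^2$, and so is not an $(\ell/\rho^2)$-GNE. ∎

### Proof of Theorem 2

**Reduction to a prior.** Choose a finite net of $\mathcal X$ so fine that, for every instance, rounding either or both of $a$ and $b$ to the net changes $\langle G(a),a-b\rangle$ by at most $\varepsilon/8$. Consider deterministic algorithms that make at most $T$ queries at net points, round the answers to the net, and output a net point. There are finitely many of them.

By the minimax theorem, it suffices to show that for every finitely supported prior over instances, one of these algorithms has expected exploitability at most $\varepsilon$.

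**The algorithm.** Fix a prior and a point $a_0\in\mathcal X$. Let $\lambda=\varepsilon/(2\Delta^2)$ and $\tilde G(a)=G(a)+\lambda(a-a_0)$. This operator is $\lambda$-strongly monotone, $2\ell$-Lipschitz, and bounded by $2\ell\Delta$ on $\mathcal X$.

Let $\mathcal F_t$ be generated by the first $t-1$ rounded answers. The conditional mean $\mathbb E[\tilde G\mid\mathcal F_t]$ is continuous and strongly monotone, so its variational inequality on $\mathcal X$ has a unique solution $a_t$. Thus
$$\mathbb E\langle\tilde G(a_t),a_t-b\rangle\le0\quad\text{for every }\mathcal F_t\text{-measurable }b\in\mathcal X.\tag{7}$$
Query the rounding $\hat a_t$ of $a_t$, and let $b_t$ be the rounded answer. If $\mathbb E\,\varphi_0(\hat a_t)\le\varepsilon$ for some $t\le T$, then the algorithm that outputs $\hat a_t$ is the one we need. Suppose that there is no such $t$. We will bound $T$.

**The queries are far apart.** By Observation 1, for every $s\le T$,
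$$\mathbb E\langle\tilde G(a_s),a_s-b_s\rangle\ge\varepsilon-\varepsilon/4-\lambda\Delta^2=\varepsilon/4.$$
For $t>s$, subtract (7) with $b=b_s$. The map $a\mapsto\langle\tilde G(a),a-b_s\rangle$ is $4\ell\Delta$-Lipschitz on $\mathcal X$, so
$$\mathbb E\|a_s-a_t\|\ge\frac{\varepsilon}{16\ell\Delta}.$$

**A triangular pattern.** Let $A_{st}=\mathbb E\langle\tilde G(a_s),a_s-a_t\rangle$. For $s<t$, (7) gives $A_{ts}\le0$. Strong monotonicity gives $A_{st}+A_{ts}\ge\lambda\,\mathbb E\|a_s-a_t\|^2$. Therefore
$$A_{st}-A_{ts}\ge\gamma:=\frac{\varepsilon^3}{512\,\ell^2\Delta^4}\qquad\text{for all }s<t.$$
It follows that
$$\sum_{s\ne t}\frac{A_{st}}{t-s}\ge\gamma\sum_{s<t}\frac1{t-s}\ge\gamma\,T(\ln T-1).$$

On the other hand,
$$A_{st}=\mathbb E\langle\tilde G(a_s),a_s-a_0\rangle\cdot1-\mathbb E\langle\tilde G(a_s),a_t-a_0\rangle.$$
Apply Hilbert's inequality in $\mathbb R$ to the first term, and in the space of square-integrable random vectors to the second. This bounds the same sum by $4\pi\ell\Delta^2T$. Hence
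$$\ln T\le1+4\pi\ell\Delta^2/\gamma=O\big((\ell\Delta^2/\varepsilon)^3\big).$$
Any larger $T$ therefore suffices. ∎

### Proof of Theorem 3

The hypotheses imply $W\ge6$ and $H\le W$. For $0\le j\le H$, set
$$\lambda_j=\frac{W^j}\alpha,\qquad\vartheta_j=\frac{(1+1/W)^j}{4W}.$$
Then $\vartheta_j^2\le1/(2W^2)$. We show by induction on $j$ that
$$\|P_j(z)-R_{\lambda_j}z\|\le\vartheta_j\|z-R_{\lambda_j}z\|\quad\text{for all }z\in\mathcal X.\tag{8}$$

**Base case.** Let $b=b_\alpha(z)$ and $\hat G=(-\nabla_{a_i}u_i(b_i,z_{-i}))_i$. Optimality of $b$ gives $\alpha(z-b)\in\hat G+N_{\mathcal X}(b)$, that is,
$$b=R_{\lambda_0}\big(z+(G(b)-\hat G)/\alpha\big).$$
By smoothness, both $\hat G$ and $G(b)$ are within $\ell\|b-z\|$ of $G(z)$. Hence
$$\|b-R_{\lambda_0}z\|\le\frac{2\ell}\alpha\|b-z\|\le\frac1{8W}\big(\|b-R_{\lambda_0}z\|+\|z-R_{\lambda_0}z\|\big).$$
Rearranging gives (8) for $j=0$.

**Inductive step.** Write $R=R_{\lambda_j}$, $x^\circ=R_{\lambda_{j+1}}z$, and $y^\circ=\frac1Wz+(1-\frac1W)x^\circ$. Then
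$$y^\circ-x^\circ=\frac{z-x^\circ}W\in\lambda_j(G+N_{\mathcal X})(x^\circ),$$
so $Ry^\circ=x^\circ$.

Let $x$ be the current inner iterate, and let $y=\frac1Wz+(1-\frac1W)x$. By (8), and then by the Cauchy–Schwarz inequality and (1),
$$\begin{aligned}\|P_j(y)-x^\circ\|&\le\|Ry-Ry^\circ\|+\vartheta_j\|(I-R)y-(I-R)y^\circ\|+\vartheta_j\|y^\circ-x^\circ\|\\&\le\sqrt{1+\vartheta_j^2}\,\Big(1-\frac1W\Big)\|x-x^\circ\|+\frac{\vartheta_j}W\|z-x^\circ\|.\end{aligned}$$

The coefficient of $\|x-x^\circ\|$ is at most $q=1-\frac1W+\frac1{4W^2}$. Our choice of $S$ gives
$$q^S\le\exp\Big(-\frac S{2W}\Big)\le\frac1{8W^2}\le\frac{\vartheta_j}{2W},\qquad\text{and also}\qquad\frac1{W(1-q)}\le1+\frac1{2W}.$$
Starting from $x=z$, the error after $S$ updates is therefore at most
$$\Big(q^S+\frac{\vartheta_j}{W(1-q)}\Big)\|z-x^\circ\|\le\Big(1+\frac1W\Big)\vartheta_j\|z-x^\circ\|.$$
This is (8) for $j+1$.

**Convergence.** Since $\lambda_H\mu\ge4$, the map $R_{\lambda_H}$ is $\frac15$-Lipschitz. It fixes $a^*$, so (1) gives $\|z-R_{\lambda_H}z\|\le\|z-a^*\|$. By (8),
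$$\|P_H(z)-a^*\|\le\big(\tfrac15+\vartheta_H\big)\|z-a^*\|\le\tfrac12\|z-a^*\|.$$

**Number of queries.** One evaluation of $P_H$ makes $S^H=W^H\,(O(\log W))^H$ queries. We have $W^H\le4W\alpha/\mu$ and $H\le1+W/\log_2W$. Hence $S^H=(\alpha/\mu)\,2^{o(W)}=(\alpha/\mu)^{1+o(1)}$. ∎
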